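# How Complex Must Rules Be? Over One Unary Predicate, Real-Valued Probabilistic Logic Programs Represent an Exponentially Small Fraction of Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic logic programs (PLPs) with real parameters are known to miss some relational distributions, while complex parameters represent almost all of them. This paper measures the gap for negation-free, constant-free PLPs over one unary predicate and $n$ individuals, under the uniform measure on exchangeable distributions. Such a program has $n$ parameters. We prove that, with probability tending to 1, the largest number of them that can be real in a representation of a random distribution is $(\sqrt2+o(1))\ln n/\ln\ln n$. With probability tending to 1, real-valued PLPs also cannot match all of its probabilities within a given constant factor. Real parameters represent a fraction $e^{-\Theta(n)}$ of the distributions, and parameters in $[0,1]$ represent a fraction $e^{-n^2/2+O(n\ln n)}$. The exponential upper bound extends to real-valued programs in broadcast canonical form over any fixed number of unary predicates.

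## 1 INTRODUCTION

A probabilistic logic program attaches a number to each rule, and defines a distribution by including ground rules independently (Sato, 1995; Poole, 1997; De Raedt et al., 2007). Any propositional distribution can be written down by ordering the variables. A relational program without constants cannot order its individuals, so dependence among the atoms of a single predicate has to come from cyclic rules.

Buchman & Poole (2017a) showed that this limits expressiveness already for two individuals, and that negative rule probabilities repair their example. Buchman & Poole (2017b) then proved that, for one unary predicate and four individuals, an open set of distributions has no real-valued representation. They also proved that complex parameters represent almost every distribution, even in a language with tied parameters, the broadcast canonical form (BCF).

These results leave room for much stronger positive theorems. Real parameters might miss only a small corner of the space of distributions. Failing that, a few complex rules might suffice to repair an otherwise real program.

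In this paper we rule out both possibilities, in the setting of Buchman & Poole's counterexample: one unary predicate, with no negations, constants or auxiliary predicates. Table 1 summarizes the results. The **coverage** of a language is the fraction, by volume, of the exchangeable distributions that it represents.

Table 1: PLPs over $\{A(X)\}$ with $n$ individuals

| Parameters | Previously known | This paper |
|---|---|---|
| $[0,1]$ | not fully expressive for $n=2$ | coverage $e^{-n^2/2+O(n\ln n)}$ (Thm 4) |
| $(-\infty,1)$ or $\mathbb R$ | coverage below 1 for $n=4$ | coverage $e^{-\Theta(n)}$ (Thms 2, 3) |
| $\mathbb C$ | coverage 1 | typically, the most that can be real is $(\sqrt2+o(1))\frac{\ln n}{\ln\ln n}$ (Thm 1) |

Thus, for a uniformly random distribution, **almost every rule must have a non-real probability**. The failure of real-valued programs persists if each probability may be wrong by a constant factor. The exponential upper bound also holds for real-valued BCF over any fixed number of unary predicates on one population.

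Complex weights have since been used to make Markov logic networks fully expressive (Kuželka, 2020). There the formulae are fixed, and real weights fail because there are too few of them. Our programs have exactly as many parameters as the distributions have degrees of freedom, so counting dimensions gives no bound. Weitkämper (2021) studies the limits of a fixed program as the population grows, whereas we allow a new program for each $n$. The recursion we analyze defines the Abel–Gontcharoff polynomials, which also describe epidemic sizes (Lefèvre & Picard, 1990). We use their classical shift identity and their interpretation through order statistics (Daniels, 1945; Kung & Yan, 2003).

## 2 PROGRAMS

A PLP over $\{A(X)\}$, for a population of size $n$, consists of the rules
$$p_i:\quad a(X)\leftarrow a(Y_1)\wedge\dots\wedge a(Y_i),\qquad 0\le i<n .$$
We follow the conventions of Buchman & Poole (2017b). Distinct logical variables denote distinct individuals, and each choice of a head and a set of body atoms gives one ground rule. An absent rule has $p_i=0$. Copies of a rule merge by multiplying their values of $1-p$, so a non-real merged parameter requires a non-real copy.

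Let $\pi_k$ be the total probability that exactly $k$ atoms are true. Put
$$d_k=n-k,\qquad x_k=\prod_{i=0}^k(1-p_i)^{\binom ki}.$$
Proposition 1 of Buchman & Poole (2017b) states that, if $G_0,\dots,G_n$ are defined by
$$\sum_{m=0}^k\binom km G_m\,x_m^{k-m}=1, \tag{1}$$
then
$$\pi_k=\binom nk G_k\,x_k^{d_k}. \tag{2}$$
Zeroth powers equal 1, and $G_k$ is their $\mathrm P^R_{k,0}$. It depends only on $x_0,\dots,x_{k-1}$. These equations hold for all complex parameters, and they imply $\sum_k\pi_k=1$.

### 2.1 COVERAGE

An exchangeable distribution is determined by the total probabilities of the isomorphism classes of interpretations. These form a simplex, and a **random distribution** is a uniform point of it. Over $\{A(X)\}$, the coordinates are $\pi=(\pi_0,\dots,\pi_n)$. The coverage of a language is the probability that it represents a random distribution. Almost every distribution is positive.

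### 2.2 PARTIAL SOLUTIONS

Fix a positive target $\pi$. A **partial solution of length $k$** is a vector $(x_0,\dots,x_{k-1})$ satisfying (2) at the indices below $k$. Its entries are nonzero, so it determines $p_0,\dots,p_{k-1}$. These are all real exactly when the entries are all real. They all lie in $(-\infty,1)$ exactly when the entries are all positive. Partial solutions of length $n$ are the PLPs representing $\pi$.

We use three consequences of (1) and (2). First, each entry of a real partial solution satisfies
$$G_k>0\ \text{ if $d_k$ is even},\qquad G_kx_k>0\ \text{ if $d_k$ is odd}. \tag{3}$$
Second, if $G_k\neq0$, then
$$G_{k+1}=(k+1)G_k(c_k-x_k),\qquad c_k=\frac{1-\sum_{m<k}\binom{k+1}mG_mx_m^{k+1-m}}{(k+1)G_k}. \tag{4}$$
Here $c_0=1$, and $c_k$ depends only on $x_0,\dots,x_{k-1}$. Third, for every $y$,
$$\sum_{m=0}^k\binom kmG_m(x_m-y)^{k-m}=(1-y)^k. \tag{5}$$
Indeed, expanding the left side and applying (1) gives $\sum_j\binom kj(-y)^{k-j}$.

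## 3 NON-REAL PARAMETERS PROPAGATE

One might hope to use a complex parameter where an equation demands it, and then return to real numbers. This is almost never possible.

**Proposition 1.** *For almost every $\pi$ over $\{A(X)\}$, every partial solution extends to a complex PLP representing $\pi$. Moreover, in every such PLP, all parameters after a non-real parameter are non-real.*

*Proof.* We claim that, for almost every $\pi$, every partial solution $(x_0,\dots,x_k)$ with $k\le n-2$ satisfies:

1. $G_{k+1}\ne0$ and $c_{k+1}\neq0$.
2. If $c_k/x_k\notin\mathbb R$, then every extension has $p_{k+1}\notin\mathbb R$. If also $k\le n-3$, it has $c_{k+1}/x_{k+1}\notin\mathbb R$.

Fix $\pi_0,\dots,\pi_{k-1}$ and one of the finitely many partial solutions of length $k$ with $G_k\ne0$. Fix one of the $d_k$ numbers $\omega$ with $|\omega|=1$ and $G_k\omega^{d_k}>0$. Then $x_k=v\omega$, where $v>0$ is strictly increasing in $\pi_k$. By Fubini's theorem, it suffices to show that the claims fail for only finitely many $v$.

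Let $a=c_k/\omega$, and let $\kappa_1,\kappa_2,\kappa_3$ denote nonzero numbers independent of $v$. By (4),
$$G_{k+1}=\kappa_1(a-v),\qquad c_{k+1}=\frac{Q(v)}{a-v},$$
where $Q$ is a polynomial of degree exactly 2. This proves the first claim.

Now let $a\notin\mathbb R$ and $d=d_{k+1}$. Since $G_{k+1}x_{k+1}^d$ is real,
$$\left(x_{k+1}/\overline{x_{k+1}}\right)^d=\kappa_2\,\frac{\bar a-v}{a-v}. \tag{6}$$
The right side is injective in $v$. Also, $x_{k+1}=\kappa_3(1-p_{k+1})v^{k+1}$. If $p_{k+1}$ is real, the left side of (6) equals $(\kappa_3/\bar\kappa_3)^d$, which allows at most one $v$.

If $c_{k+1}/x_{k+1}$ is real and nonzero, then (6) gives
$$Q(v)^d(\bar a-v)^{d-1}=\kappa_2\,\bar Q(v)^d(a-v)^{d-1},$$
where $\bar Q$ has the conjugate coefficients. The two sides vanish at $a$ to orders congruent to $0$ and $d-1$ modulo $d$. For $d\ge2$ they are therefore different polynomials, and they agree at finitely many $v$. This proves the second claim.

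By the first claim, (2) can always be solved for the next entry. If $p_k$ is the first non-real parameter, then $x_k$ is non-real while $c_k$ is real and nonzero. The second claim then applies repeatedly. □

**Example 1.** Let $n\ge4$ be even, and put $\mu=2(1-1/n)^{n-1}<1$. Suppose that $x_0,x_1,x_2$ are real and $\pi_1,\pi_2>0$. Then (2) gives
$$(1-x_0)x_1>0,\qquad G_2=1-x_0^2-2(1-x_0)x_1>0 .$$
Hence $v=(1+x_0)/2$ satisfies $0<x_1<v<1$, and
$$\pi_1<2n(1-v)v^{n-1}\le\mu .$$
By Proposition 1, almost every distribution with $\pi_1>\mu$ needs at least $n-2$ non-real parameters.

This also gives an additive error that does not shrink with $n$. For the target $\pi_1=(1+\mu)/2$, $\pi_2=(1-\mu)/2$, every real-valued PLP errs on one of these two probabilities by at least $(1-\mu)/2$. This is at least $5/64$, and it tends to $1/2-1/e$.

## 4 HOW MANY PARAMETERS CAN BE REAL?

The targets in Example 1 are highly concentrated. We now turn to typical targets. Throughout this section,
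$$\lambda=\ln n,\qquad \ell=\ln\ln n,\qquad K=\lfloor 2\lambda/\ell\rfloor,\qquad \delta_k=-\ln(n\pi_k),$$
and $u^+=\max(u,0)$.

The idea is as follows. A large $\delta_k$ is a dip in the target. An isolated dip makes $G_{k+2}$ negative once its depth exceeds about $\sqrt2\,\lambda/k$. The deepest dips among the first $K$ indices have depth about $\ell$, so real solutions should end near $k=\sqrt2\,\lambda/\ell$. We must also show that several shallow dips cannot end them sooner, and that negative roots cannot prolong them.

### 4.1 A LIMITING RECURSION

**Lemma 1.** *Let $\alpha_0,\dots,\alpha_{k-1}\ge0$ have sum $s$, and define*
$$\beta_i=1-\sum_{m<i}\beta_m\frac{(-\alpha_m)^{i-m}}{(i-m)!},\qquad 0\le i\le k. \tag{7}$$

1. *$|\beta_k|\le e^s$.*
2. *If $s\le\sqrt2$, then $\beta_k\ge1-s^2/2$.*
3. *If $\gamma_0,\dots,\gamma_k$ satisfy (7) with errors $\varepsilon_i$ added on the right, then $|\gamma_k-\beta_k|\le e^{2s}\max_i2^{i-k}|\varepsilon_i|$.*

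*Proof.* By induction, inequalities $v_i\le E+\sum_{m<i}a_mv_m$ with $E,a_m\ge0$ imply $v_i\le E\prod_{m<i}(1+a_m)$. Part 1 follows with $v_i=|\beta_i|$ and $a_m=e^{\alpha_m}-1$. Part 3 follows with $v_i=2^i|\gamma_i-\beta_i|$ and $a_m=e^{2\alpha_m}-1$.

For part 2, let $s_i=\sum_{m<i}\alpha_m$, and assume inductively that $\beta_i\ge0$ for $i<k$. Dropping the terms with even $i-m$ gives $\beta_i\le1+\sum_{m<i}\alpha_m\beta_m$, so $\beta_i\le e^{s_i}$. Dropping instead those with odd $k-m$ gives
$$\beta_k\ge1-\tfrac12\sum_{m<k}e^{s_m}\alpha_m^2 .$$
Now
$$\alpha_m(e^{s_m}-1)\le(\sqrt2-s_m)e^{s_m}s_m\le e^{\sqrt2-1}s_m\le2s_m .$$
Thus $e^{s_m}\alpha_m^2\le\alpha_m^2+2s_m\alpha_m=s_{m+1}^2-s_m^2$, and the sum telescopes. □

### 4.2 REGULAR TARGETS

**Definition 1.** *A sequence of positive targets, one for each $n$, is **regular** if:*

- *(R1) $\min_{k\le K}\delta_k\ge-o(\ell)$.*
- *(R2) For each fixed $W$, the largest sum of $\delta_k^+$ over $W$ consecutive indices in $[0,K]$ is at most $(1+o(1))\ell$.*
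- *(R3) For fixed $0<a<b<2$, some $k\in[a\lambda/\ell,\,b\lambda/\ell]$ has $\delta_k\ge(1-o(1))\ell$.*

**Lemma 2.** *There are sets $\mathcal R_n$ of targets, with probability tending to 1, such that every sequence chosen from them is regular.*

*Proof.* Write $\pi_k=E_k/\sum_iE_i$, with independent standard exponential variables $E_i$. Then $\delta_k$ differs from $-\ln E_k$ by a common term that tends to 0 in probability. Fix $0<\varepsilon<1$.

For (R1), $\Pr[\max_{k\le K}E_k>\lambda^\varepsilon]\le(K+1)e^{-\lambda^\varepsilon}\to0$.

For (R2), note that $\Pr[(-\ln E_k)^+>u]\le e^{-u}$. Take $1/(1+\varepsilon)<t<1$. By Chernoff's bound, a sum of $W$ such variables exceeds $(1+\varepsilon)\ell$ with probability at most $(1-t)^{-W}\lambda^{-t(1+\varepsilon)}=o(1/K)$.

For (R3), each of $\Theta(\lambda/\ell)$ indices independently has $E_k<\lambda^{\varepsilon-1}$ with probability at least $\lambda^{\varepsilon-1}/2$. So one of them does with probability tending to 1.

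Impose these conditions with $\varepsilon=1/q$, for $W\le q$ and for $a,b$ multiples of $1/q$, and let $q$ grow slowly enough with $n$. □

For the rest of this subsection, fix a regular sequence. All estimates hold for large $n$, uniformly over indices up to $K$ and over real partial solutions.

Let $z_k>k$ solve $e^{-z}z^k/k!=1/n$. It is a zero of $f_k(z)=z-\lambda-\ln(z^k/k!)$. We have $f_k(\lambda)\le0$, and $\ln(z^k/k!)\le K\ln(2e\lambda/K)=o(\lambda)$ for $z\le2\lambda$. Thus $\lambda\le z_k\le(1+o(1))\lambda$. Since $f_k(z_{k-1})=-\ln(z_{k-1}/k)$ and $f_k'(z)=1-k/z$, the mean value theorem gives $z_k-z_{k-1}=\ln(\lambda/k)+o(1)$. In other words,
$$t_k:=e^{z_{k-1}-z_k}=(1+o(1))\,k/\lambda . \tag{8}$$

Rescale by $\gamma_k=(n/z_k)^kG_k$ and $y_k=n(1-x_k)$. Equation (5), with $y=1-z_k/n$, becomes
$$\gamma_k=1-\sum_{m<k}T_{k,m},\qquad T_{k,m}=\gamma_m\,e^{z_m-z_k}\frac{(z_k-y_m)^{k-m}}{(k-m)!}. \tag{9}$$
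Equation (2) gives
$$|x_m|=e^{-h_m/d_m},\qquad h_m=z_m+\delta_m+\ln|\gamma_m|+o(1). \tag{10}$$
Put $\alpha_m=m\delta_m^+/\lambda$. By (R2), any fixed number of consecutive $\alpha_m$ sum to at most $2+o(1)$.

**Lemma 3.** *Fix $\Gamma\ge1$. Suppose $x_m>0$ and $\gamma_m\le\Gamma$, and let $j=k-m\ge1$. Then*
$$|T_{k,m}|\le e^{15}\Gamma\,4^{-j}\sqrt{\gamma_m}.$$
*For each fixed $j$, also $T_{k,m}=\gamma_m(-\alpha_m)^j/j!+o(1)$.*

*Proof.* By (3), $\gamma_m>0$. Let $\tau$ be the geometric mean of $t_{m+1},\dots,t_k$. Then $\tau\le(2+o(1))/\ell$ and $T_{k,m}=\gamma_m(\tau(z_k-y_m))^j/j!$. We use the inequality $v^j/j!\le b^{-j}e^{bv}$, for $v\ge0$ and $b>0$.

Suppose first that $\gamma_m<1/n$, and put $g=\ln(1/\gamma_m)>\lambda$. Then $|h_m|\le g$, so $|z_k-y_m|\le4ge^{g/d_m}$. Taking $b=4$ gives
$$|T_{k,m}|\le4^{-j}\gamma_m^{\,1-j/d_m-16\tau}\le4^{-j}\sqrt{\gamma_m}.$$

Otherwise $h_m=O(\lambda)$, so $y_m=h_m+o(1)$ and
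$$\tau(z_k-y_m)=j\tau\ln(1/\tau)-\tau\delta_m-\tau\ln\gamma_m+o(1). \tag{11}$$
This has absolute value at most $o(1)j+3+\tau|\ln\gamma_m|$. Taking $b=5$, and using $\gamma_me^{5\tau|\ln\gamma_m|}\le\Gamma\sqrt{\gamma_m}$, gives the first claim.

Now fix $j$. If $\gamma_m<1/\ell$, both $T_{k,m}$ and $\gamma_m\alpha_m^j$ are $o(1)$. Otherwise $\tau\ln\gamma_m=o(1)$. By (8), $\tau=(1+o(1))(m+O(1))/\lambda$. So (R1) and (R2) show that (11) equals $-\alpha_m+o(1)$. □

We next consider negative roots. If $x_m<0$, then $G_m$ has sign $(-1)^{d_m}$ and $y_m>n$. Hence $T_{k,m}$ has sign $(-1)^{d_k}$, whatever $m$ is, so these terms cannot cancel one another. With $F_k=\sum_{m<k,\;x_m<0}|T_{k,m}|$, equation (9) reads
$$\gamma_k=1-\sum_{m<k,\;x_m>0}T_{k,m}-(-1)^{d_k}F_k. \tag{12}$$
For $x_m<0$, (8) and (9) give
$$\frac{|T_{k+1,m}|}{|T_{k,m}|}\ge(1-o(1))\frac{n\,t_{k+1}}{k+1-m}\ge\frac n{2\lambda}.$$
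This also holds for $k=m$, with $T_{m,m}=\gamma_m$. Therefore
$$F_{k+1}\ge\frac n{2\lambda}F_k,\qquad\text{and}\qquad F_{m+1}\ge|\gamma_m|\ \text{ if }x_m<0. \tag{13}$$

**Lemma 4.** *Suppose a real partial solution of length $k\le K$ has $F_i\le n^{-1/2}$ for all $i\le k$. Then $|\gamma_i|\le8$ for all $i\le k$. Moreover, for each fixed $W$,*
$$|\gamma_k-\beta_k|\le C2^{-W}+o(1),$$
*where $C$ is an absolute constant and $\beta$ solves (7) starting at index $k_0=\max(0,k-W)$.*

*Proof.* Assume inductively that $|\gamma_m|\le8$ for $m<k$. For $k_0\le i\le k$, compare (12) with (7).

The term $F_i$ is $o(1)$. By (13), so is every $\gamma_m$ with $m<k$ and $x_m<0$. By Lemma 3, the terms with $x_m>0$ and $m\ge k_0$ have the form in (7), up to $o(1)$. Those with $m<k_0$ total $O(4^{k_0-i})$, and are absent if $k_0=0$.

Thus the errors satisfy $2^{i-k}|\varepsilon_i|\le O(2^{-W})+o(1)$, and part 3 of Lemma 1 gives the estimate. To close the induction, apply it with an absolute $W$ for which $C2^{-W}<1/2$. Part 1 of Lemma 1 then gives $|\gamma_k|\le e^2+1/2+o(1)\le8$. □

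**Lemma 5.** *If $k+2\le K$, every real partial solution of length $k+3$ has $F_i\le n^{-1/2}$ for all $i\le k$.*

*Proof.* Otherwise we may assume that $k$ is the first index with $F_k>n^{-1/2}$. Lemma 4 gives $|\gamma_m|\le8$ for $m<k$. Let $i\in\{k,k+1\}$ have $d_i$ odd. By (13), $F_i>n^{-1/2}$.

If $i=k+1$, then (3), (12) and Lemma 3 give $0<\gamma_k\le O(1)$. In either case, $\gamma_m=O(1)$ for all $m<i$. By (12) and Lemma 3, $\gamma_i=F_i+O(1)$.

We also need a crude bound on $\gamma_i$. For $m<i$ we have $|G_m|\le1$, since $G_0=1$ and $G_m=\gamma_m(z_m/n)^m$. By (2), also $|G_m||x_m|^{d_m}\le1$. Hence $|G_m||x_m|^{i-m}\le1$, and (1) gives $|G_i|\le2^i$. It follows that $\ln|\gamma_i|\le\lambda^2$ and $h_i^+=O(\lambda^2)$.

If $x_i>0$, then $y_i\le2h_i^+$, and so
$$-T_{i+1,i}=\gamma_it_{i+1}(y_i-z_{i+1})\le O(\lambda^2)(1+F_i).$$
Since $d_{i+1}$ is even, (3) requires $\gamma_{i+1}>0$. For either sign of $x_i$, (12) and (13) now give
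$$\frac n{2\lambda}F_i\le F_{i+1}\le O(\lambda^2)(1+F_i).$$
Thus $F_i=O(\lambda^3/n)$, a contradiction. □

### 4.3 THE THRESHOLD

**Proposition 2.** *For a regular sequence, the longest real partial solution and the longest positive partial solution both have length $(\sqrt2+o(1))\lambda/\ell$.*

*Proof.* Fix $0<s<\sqrt2$, and consider a positive partial solution of length $k\le s\lambda/\ell$. All $F_i$ vanish. For fixed $W$, the $\alpha_m$ with $k_0\le m<k$ sum to at most $s+o(1)$. Lemmas 1 and 4 give
$$\gamma_k\ge1-s^2/2-C2^{-W}-o(1),$$
which is positive for a large fixed $W$. So (2) has a positive root $x_k$. By induction, there is a positive partial solution of length at least $s\lambda/\ell$.

Conversely, fix $\sqrt2<a<b<2$. By (R3), some $m\in[a\lambda/\ell,\,b\lambda/\ell]$ has $\delta_m\ge(1-o(1))\ell$, so $\alpha_m\ge a-o(1)$. By (R2), all other $\alpha_i$ within a fixed distance of $m$ are $o(1)$. Start (7) at $m+2-W$, for a fixed $W\ge2$. Its values are bounded, so
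$$\beta_m=1+o(1),\qquad\beta_{m+2}=1-\alpha_m^2/2+o(1).$$

Suppose there is a real partial solution of length $m+6$. Lemma 5 gives $F_i\le n^{-1/2}$ for $i\le m+3$. Lemma 4, with $W$ large, gives $\gamma_{m+2}\le-c$ for a constant $c>0$. Then (3) forces $x_{m+2}<0$, and (13) gives $F_{m+3}\ge c$. This is a contradiction. □

**Theorem 1.** *Fix $\varepsilon>0$ and a sequence $\psi_n\ge1$ with $\psi_n=(\ln n)^{o(1)}$. For a random distribution $\pi$ over $\{A(X)\}$, the following hold with probability tending to 1.*

1. *Every complex PLP representing $\pi$ has at most $(\sqrt2+\varepsilon)\ln n/\ln\ln n$ real parameters.*
2. *Some complex PLP representing $\pi$ has at least $(\sqrt2-\varepsilon)\ln n/\ln\ln n$ parameters in $(-\infty,1)$.*
3. *No real-valued PLP gives every interpretation a probability within a factor $\psi_n$ of its target probability.*

*Proof.* Proposition 2 holds uniformly on the sets $\mathcal R_n$, since otherwise we could select a regular sequence violating it. By Proposition 1, almost surely the real parameters of each representation form an initial segment, and every partial solution extends. This proves parts 1 and 2.

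A PLP violating part 3 defines a positive distribution whose $\delta_k$ differ from those of $\pi$ by at most $\ln\psi_n=o(\ell)$. Such changes preserve regularity. For large $n$ and $\pi\in\mathcal R_n$, Proposition 2 shows that this distribution has no real partial solution of length $n$, a contradiction. □

## 5 REAL-VALUED PLPS AND BCF: EXPONENTIALLY SMALL COVERAGE

Theorem 1 shows that the coverage of real-valued PLPs tends to 0. We now bound the rate, in a more general setting.

A **BCF PLP** has one parameter for each rule body, shared by all heads. Over $\{A(X)\}$, every PLP is a BCF PLP. Consider $r$ unary predicates on one population, one of which is $A$. Let $p_i$ be the parameter of the body $a(Y_1)\wedge\dots\wedge a(Y_i)$. Let $\pi_k$ be the probability that exactly $k$ atoms of $A$, and no other atoms, are true. Equation (13) of Buchman & Poole (2017b) then gives (1) and (2), with
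$$d_k=rn-k .$$
We use this meaning of $d_k$ in this section only. Equations (3) and (4) still hold.

The simplex of exchangeable distributions has dimension $D=\binom{n+2^r-1}{2^r-1}-1\ge n$. Put $M=D-k$ and $\xi=M\pi_k/(1-\sum_{m<k}\pi_m)$. For $k<n$, conditionally on $\pi_0,\dots,\pi_{k-1}$,
$$\Pr[\xi>t]=(1-t/M)^M,\qquad0\le t\le M. \tag{14}$$

**Lemma 6.** *For every $\Lambda\ge1$ there are $\theta\in(0,1/4]$ and $M_0$ with the following property. If $\xi$ has law (14) with $M\ge M_0$, then for all $u\in\mathbb R$ and $0<t\le\theta$, the variable $Z=u-\ln\xi$ satisfies*
$$\mathbb E|Z|^{-t}\le9^t,\qquad\mathbb E\big[|Z|^{-t}\mathbf 1_{Z>0}\big]\le\Lambda^{-t}.$$

*Proof.* For $M\ge2$, the density of $\ln\xi$ is at most $\varphi(v)=\exp(v-e^v/2)\le1$. Hence
$$\mathbb E|Z|^{-1/2}\le\int_{-1/2}^{1/2}|z|^{-1/2}dz<3 .$$
Jensen's inequality gives the first bound.

Since $\varphi$ is integrable and vanishes at infinity, $\int|u-v|^{-1/2}\varphi(v)\,dv\to0$ as $u\to\infty$. Choose $u_0$ so that this integral is at most $\Lambda^{-1/2}$ for $u\ge u_0$. For those $u$, Jensen's inequality gives the second bound.

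For $u<u_0$ and large $M$, we have $\Pr[Z>0]\le1-\eta$, where $\eta=\frac12\exp(-e^{u_0})$. Hölder's inequality bounds the second expectation by $9^t(1-\eta)^{1-2t}\le9^t\sqrt{1-\eta}$. Choose $\theta$ so that $(9\Lambda)^\theta\sqrt{1-\eta}\le1$. □

The idea of the next proof is that every second equation imposes a sign condition. The condition has a substantial chance of failing unless it holds by a wide margin. However, the product of the margins is bounded, because $G_k\le1$ whenever $d_k$ is even.

**Theorem 2.** *For every $r\ge1$ there is $c>0$ such that, for all large $n$, real-valued BCF PLPs over $r$ unary predicates on one population have coverage at most $e^{-cn}$. In particular, this holds for all real-valued PLPs over $\{A(X)\}$.*

*Proof.* Choose $J\in\{\lfloor n/2\rfloor-1,\lfloor n/2\rfloor\}$ with $d_J$ even. Let $H=2+\ln(2r)$, and take $\theta$ from Lemma 6 with $\Lambda=(19e^{H+1})^{10}$. For $k<J$, put
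$$w_k=d_k(c_k/x_k-1),\qquad\theta_k=\theta\,d_J/d_{k+1}\in[\theta/2,\theta].$$
Call a real partial solution **admissible** if all its $w_m$ are nonzero, and $w_m>0$ whenever $d_m$ is odd. Define
$$S_k=\sum_{\text{admissible }(x_0,\dots,x_{k-1})}\ \prod_{m<k}|w_m|^{-\theta_m},\qquad S_0=1 .$$

*A representation makes $S_J$ large.* Suppose a real-valued BCF PLP represents a positive target, and $\pi_k\ge e^{-n}$ for all $k<J$. By (4),
$$\binom n{k+1}G_{k+1}=\binom nkG_k\,x_k\,w_k\,\frac{n-k}{d_k}. \tag{15}$$
Together with (3), this shows that $(x_0,\dots,x_{J-1})$ is admissible.

Let $B_k=\ln\big(\binom nk|G_k|\big)$. By (2), $\ln|x_k|=(\ln\pi_k-B_k)/d_k$. So (15) gives
$$\frac{B_{k+1}}{d_{k+1}}-\frac{B_k}{d_k}=\frac1{d_{k+1}}\left(\ln|w_k|+\frac{\ln\pi_k}{d_k}+\ln\frac{n-k}{d_k}\right)\ge\frac{\ln|w_k|-H}{d_{k+1}}.$$
Because $d_J$ is even, $G_mx_m^{J-m}$ has the sign of $\pi_m$. All terms of (1) at index $J$ are thus positive, so $G_J\le1$ and $B_J\le n\ln2$. Summing from $B_0=0$, we get
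$$\sum_{k<J}\theta_k\ln|w_k|\le\theta(n\ln2+HJ)\le\theta Hn .$$
Therefore $S_J\ge e^{-\theta Hn}$.

*The mean of $S_J$ is small.* Condition on $\pi_0,\dots,\pi_{k-1}$, and fix an admissible solution of length $k$. This fixes $G_k\ne0$ and $c_k$. Write $d=d_k$. Equation (2) has at most two real roots, and at most one has $c_k/x_k>0$. For that root,
$$w_k=d(e^{Z/d}-1),\qquad Z=\ln\frac{\binom nk|G_k||c_k|^d}{\pi_k}=u-\ln\xi,$$
where $u$ is fixed by the conditioning. This $w_k$ has the sign of $Z$, and it satisfies $w_k\ge Z$ and $|w_k|\ge\min(|Z|,d)/2$. Every other real root has $w_k\le-d$.

We bound the expected sum of $|w_k|^{-\theta_k}$ over admissible extensions by Lemma 6. If $d$ is odd, it is at most $\Lambda^{-\theta_k}\le\Lambda^{-\theta/2}$. If $d$ is even, it is at most $18^\theta+4d^{-\theta/2}\le19^\theta$ for large $n$. At least $n/5$ indices $k<J$ have odd $d_k$. Hence
$$\mathbb ES_J\le19^{\theta n}\Lambda^{-\theta n/10}=e^{-\theta(H+1)n}.$$

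By Markov's inequality, $\Pr[S_J\ge e^{-\theta Hn}]\le e^{-\theta n}$. Each $\pi_k$ has density at most $D$, so the coverage is at most $e^{-\theta n}+nDe^{-n}$. Since $D$ is polynomial in $n$, the theorem follows. □

## 6 MATCHING BOUNDS OVER $\{A(X)\}$

We return to one predicate and $d_k=n-k$. We show that the exponent in Theorem 2 has the right order, and compare it with that of ordinary probabilities.

Let $\Omega$ be a measurable set of positive vectors $x$ on which all $G_k$ are positive. By (2), the map $x\mapsto(\pi_0,\dots,\pi_{n-1})$ is injective on $\Omega$. Its Jacobian is triangular, with $\partial\pi_k/\partial\ln x_k=d_k\pi_k$. The simplex has volume $1/n!$, so the programs in $\Omega$ have coverage
$$n!\int_\Omega\ \prod_{k<n}d_k\pi_k\,\frac{dx_k}{x_k}. \tag{16}$$

The following interpretation of $G_k$ is classical (Daniels, 1945; Kung & Yan, 2003).

**Lemma 7.** *Let $1>x_0\ge\dots\ge x_{n-1}>0$ and $b_i=1-x_i$. Let $N(t)$ count how many of $k$ independent uniform points of $[0,1]$ lie in $[0,t]$. Then*
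$$G_k=\Pr[N(b_i)>i\text{ for all }i<k].$$
*In particular, on such vectors $G_k$ is positive and nondecreasing in the $b_i$.*

*Proof.* The condition first fails at $m<k$ exactly when some $m$ points satisfy it for all $i<m$, and the other $k-m$ points exceed $b_m$. So the probabilities on the right satisfy (1). □

We also use the **ballot theorem** (Takács, 1967). If $\nu_1,\dots,\nu_q$ are exchangeable nonnegative integer variables with fixed sum $t\le q$, then
$$\Pr[\nu_1+\dots+\nu_j<j\text{ for all }1\le j\le q]=1-t/q .$$

**Theorem 3.** *PLPs over $\{A(X)\}$ with parameters in $(-\infty,1)$ have coverage at least $e^{-O(n)}$. Hence both this language and the language with arbitrary real parameters have coverage $e^{-\Theta(n)}$.*

*Proof.* Let $n$ be large, and define
$$\phi_k=200\,n^{-3/4}(k+1)^{1/4},\qquad x_k^*=\frac{d_k}n(1-\phi_k),\qquad a_k=d_k\phi_k .$$
Then $b_k=1-x_k^*=(k+a_k)/n$ is increasing and concave in $k$. By Lemma 7, the corresponding distribution is
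$$\pi_k^*=\binom nkb_k^k(1-b_k)^{n-k}\,\sigma_k, \tag{17}$$
where $\sigma_k$ is the probability of the event in that lemma for $k$ uniform points of $[0,b_k]$. We claim that
$$\prod_{k<n}\pi_k^*\ge n^{-n}e^{-O(n)}. \tag{18}$$

Apply Stirling's formula, and bound relative entropy by $\chi^2$-divergence. Since $b_k\ge(k+1)/(2n)$, the binomial factor in (17) is at least
$$\frac c{\sqrt n}\exp\left(-\frac{n(b_k-k/n)^2}{b_k(1-b_k)}\right)\ge\frac c{\sqrt n}\exp\left(-O\left(\sqrt{\tfrac n{k+1}}\right)\right)$$
for a constant $c>0$. The product of these factors is at least $n^{-n/2}e^{-O(n)}$. For $k<n^{2/5}$ we use $\sigma_k\ge b_0^k\ge n^{-k}$, and these bounds multiply to $e^{-o(n)}$. It remains to show that $\sigma_k\ge n^{-1/2}$ for $k\ge n^{2/5}$.

Fix such a $k$, and note that $\max_{i\le k}a_i=o(k)$. Let $N$ count $k$ uniform points of $[0,b_k]$. Put $h=\lfloor k/2\rfloor$ and $\mu_i=\mathbb EN(b_i)$. For $i\le h$ we have
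$$\frac{b_i}{b_k}\le\frac23,\qquad\frac{ia_k}{ka_i}\le2^{-3/4}<\frac35,\qquad a_i\ge100\,(n(i+1))^{1/4}.$$
Since $\mu_i-i=(ka_i-ia_k)/(k+a_k)$, it follows that $a_i/5\le\mu_i-i\le a_i$.

The variables $(N(b_i)-\mu_i)/(1-b_i/b_k)$, for $i\le h$, form a martingale with mean 0 and variance at most $3\mu_i$. Apply Kolmogorov's maximal inequality on each block $v\le i+1<2v$, where $v\le n$ is a power of 2. The probability that $N(b_i)\le i+a_i/10$ for some $i\le h$ is at most
$$\sum_v\frac{3\big(2v+200(2nv)^{1/4}\big)}{100\sqrt{nv}}\le\frac{0.06}{1-2^{-1/2}}+o(1)<\frac12 .$$

Condition on counts $N(b_0),\dots,N(b_h)$ for which this does not happen. Then $N(b_h)=h+s$ with $s>a_h/10$. The other $k-h-s$ points are independent and uniform on $(b_h,b_k]$. Divide this interval into $k-h$ equal cells. By concavity, the $j$th division point is at most $b_{h+j}$. So the event in Lemma 7 holds if, for every $j$, the last $j$ cells contain fewer than $j$ points. By the ballot theorem, this has probability $s/(k-h)$. Thus
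$$\sigma_k\ge\frac{a_h}{20k}\ge n^{1/4}k^{-3/4}\ge n^{-1/2},$$
which proves (18).

Finally, let $\Omega$ be the box $(1-\frac1{2d_k})x_k^*\le x_k\le x_k^*$. Its vectors are decreasing, because $x_{k+1}^*\le(1-1/d_k)x_k^*$. By Lemma 7 and Bernoulli's inequality, $\pi_k\ge\pi_k^*/2$ on $\Omega$. Each $\ln x_k$ ranges over an interval of length at least $1/(2d_k)$. By (16) and (18), the coverage is at least $n!\,4^{-n}\prod_{k<n}\pi_k^*\ge e^{-O(n)}$. □

**Theorem 4.** *PLPs over $\{A(X)\}$ with parameters in $[0,1]$ have coverage $e^{-n^2/2+O(n\ln n)}$.*

*Proof.* Positive distributions require $p_0>0$ and all $p_i<1$. Use the strengths $s_i=-\ln(1-p_i)\ge0$ of Buchman & Poole (2017a). The substitution $-\ln x_k=\sum_i\binom kis_i$ has determinant 1. By (16), the coverage is
$$(n!)^2\int_{s\ge0}\ \prod_{k<n}\pi_k\,ds .$$
Let $V=\prod_{i<n}\binom{n-1}i^{-1}$. Stirling's formula gives $V=e^{-n^2/2+O(n\ln n)}$. The integrand is at most $\pi_{n-1}\le nx_{n-1}$, and $x_{n-1}$ integrates to $V$. This proves the upper bound.

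For the lower bound, start from $x_k=(n-k)/(n+1)$. Its strengths are the forward differences at 0 of $-\ln((n-t)/(n+1))$. This function and all its derivatives are positive on $[0,n-1]$, so the strengths are positive.

Here $b_k=(k+1)/(n+1)$. In the factorization (17), the ballot theorem gives $\sigma_k=1/(k+1)$, and $k$ is a mode of the binomial distribution. Thus $\pi_k\ge(n+1)^{-2}$.

Now increase each $s_i$ by at most $n^{-2}\binom{n-1}i^{-1}$. Each $\ln x_k$ decreases by at most $1/n$, and by Lemma 7 no $G_k$ decreases. So all $\pi_k$ with $k<n$ are at least $e^{-1}(n+1)^{-2}$ on a box of volume $n^{-2n}V$. □

## 7 CONCLUSIONS

For negation-free PLPs over one unary predicate, the need for complex probabilities is typical. Under the uniform measure, real parameters represent an exponentially small fraction of the distributions, and almost all rules of a typical distribution's representations are non-real. Negative probabilities do help: they raise the coverage from $e^{-\Theta(n^2)}$ to $e^{-\Theta(n)}$. Also allowing probabilities above 1 does not change the order of this exponent.

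Our bounds are asymptotic, and the constant obtained in Theorem 2 is very small. They say little about small populations or about structured families of distributions. With several predicates, our upper bound applies only to BCF, since untied PLPs have additional parameters.

Several questions remain. What is the constant in the exponent of the real coverage, and do probabilities above 1 change it? What is the coverage of real-valued BCF in the propositional case? Finally, Example 1 gives a constant additive error in the worst case for even $n$, and Theorem 1 gives an unbounded multiplicative error in the typical case. Is a typical distribution also at constant total variation distance from every real-valued PLP?
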